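# A Short Proof of Constant-Round Discrete Laplace Noise Generation for Differentially Private Multiparty Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriguchi, Ichikawa, Kunihiro, and Nuida showed that an honest majority can generate finite-range discrete Laplace noise for $(\epsilon,\delta)$-differential privacy in constant rounds, with communication logarithmic in the range of the noise. Their proof computes the law of a difference of two truncated geometric variables, conditions it on an interval, and accounts for the samples that fail the interval test. We give a shorter proof that needs none of these steps. A geometric variable hides a shift in one direction, so a difference of two hides shifts in both. We work in their model, with passive corruption of fewer than half of the parties, a sufficiently large prime field, and standard protocols for shared random bits and prefix-OR. The privacy and utility bounds are at least as strong as theirs, and noise generation takes 7 rounds instead of 19. The same tools give their second discrete Laplace theorem in 8 rounds instead of 14.

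**Index Terms**—Differential privacy, secure multiparty computation, secret sharing.

## 1 Introduction

Secure multiparty computation (MPC) hides everything about the inputs except the output. When the output is itself sensitive, the parties can protect it by adding noise that none of them knows. Dwork et al. [2] showed how to derive such noise from shared uniform bits. This approach is useful because it never trusts a party to sample a non-uniform distribution correctly.

Eriguchi, Ichikawa, Kunihiro, and Nuida [1] made the number of rounds constant. We take Theorem 1 of their paper as its main theorem. It concerns noise of range $N$, generated at precision $2^{-d}$ with $O(d\log N+\log q)$ multiplications over $\mathbb Z_q$. Most of the proof studies the exact distribution of the noise, which is a convolution conditioned on an interval. We show that the theorem can be proved without knowing this distribution.

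### 1.1 Our Results

Let $g$ have sensitivity $\Delta$ and satisfy $|g|\le R$. We assume $t<n/2$ passive corruptions and $q/2>N+R$. The cost bounds also assume $q>2d$, as the prefix-OR protocol used here and in [1] requires.

#### 1.1.1 A Short Proof of the Main Theorem

For $N=2^c$, we obtain $(\epsilon,\delta^*)$-differential privacy with

$$\delta^*=e^{-\epsilon(N-\Delta)/\Delta}+(e^\epsilon+1)\,c\,2^{-d}.$$

The error is at most $(\Delta/\epsilon)\ln(2/\beta)$ with probability at least $1-\beta$, and the noise costs 7 rounds and $38cd$ multiplications (Theorem 1). The main theorem of [1] follows by comparing parameters (Corollary 1).

The noise is $Y-Y'$, where $Y$ and $Y'$ approximate a truncated geometric variable $G$. The analysis of $G$ rests on one identity: within the support, $\Pr[G=k+s]=e^{-\epsilon s/\Delta}\Pr[G=k]$. This identity bounds the tail of $G$, and it also shows that $G$ hides upward shifts. Subtracting an independent copy preserves the second property and makes the noise symmetric, which takes care of downward shifts.

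#### 1.1.2 The Second Protocol and Active Security

The same tools prove Theorem 2 of [1], where $N$ is arbitrary, with 8 rounds and $17dN+2d+3$ multiplications. The privacy and utility guarantees of both protocols extend to $t<n/3$ active corruptions, given actively secure subprotocols. We do not treat the binomial mechanism of [1, Theorem 3].

### 1.2 Related Work

The ingredients of the sampler are known. The independence of the binary digits of a geometric variable was used for MPC in [2]. Taking a difference of two truncated geometric variables is the starting point of [1]. Sun and He [3, Algorithm 1] use this difference without rejection, with threshold comparisons for the digits, in a circuit for zero-knowledge proofs. Theirs is the closest sampler to ours. They build on the fact that a difference of untruncated geometric variables is discrete Laplace [4], and they aim at tight privacy accounting, which we do not.

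Other MPC samplers convert one geometric sample into a two-sided one and bound the statistical distance to the ideal distribution; see Fu and Wang [5], [6]. Comparing bit strings by a prefix-OR comes from [7], [8]. The inverse-transform sampling in Section 4.2 is classical, and its use for privacy is discussed in [5], [9]. That one-sided noise hides shifts in one direction appears in [10], [11]. Our contribution is to apply this last observation to one half of the two-sided noise, and the short proof and lower costs that result.

## 2 Preliminaries

### 2.1 Notations

We identify $\mathbb Z_q$, for an odd prime $q>n$, with the integers in $(-q/2,q/2)$. Party $i$ holds an element $x_i$ of a finite set $D$, and $\boldsymbol x_T$ is the restriction of $\boldsymbol x$ to a set $T$ of parties. A function $g:D^n\to\mathbb Z_q$ has range $R=\max|g|$. Its sensitivity $\Delta$ is the largest change in $g$ caused by changing one coordinate. We exclude constant functions, so $\Delta\ge1$. Throughout, $\epsilon>0$ and

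$$\rho=e^{-\epsilon/\Delta}.$$

We write $\mathbf 1[E]$ for the indicator of $E$. The $j$-th binary digit of $\theta\in[0,1)$ is $\lfloor 2^j\theta\rfloor \bmod 2$.

### 2.2 Secure Multiparty Computation

Let $t<n/2$, and let $[\![a]\!]$ denote a degree-$t$ Shamir sharing of $a$. Affine maps with public coefficients are computed locally. As in [1], cost is measured in invocations of the multiplication protocol and in rounds of such invocations. We use the following $t$-secure protocols, with the costs listed in [1, Section 2.2.3].

- **General computation** [12]. The parties can compute a fresh sharing of $g(\boldsymbol x)$ for any $g$.
- **Random bit** [7]. A sharing of a secret uniform bit costs 2 rounds and 2 invocations.
- **Prefix-OR** [8]. From sharings of bits $a_1,\dots,a_d$, the parties obtain sharings of $a_1\vee\dots\vee a_j$ for all $j\le d$. If $q>2d$, this costs $17d$ invocations and 7 rounds, the first 2 of which do not depend on the input.

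The condition $q>2d$ matters only for the cost, since $d-1$ sequential multiplications compute a prefix-OR over any field. Following [1], our counts cover noise generation only and ignore the input-independent retries inside the primitives.

We also use the standard composition theorem [13], in the following form. Suppose that a protocol is assembled from these operations and opens a single result $z$. Then for every $T$ with $|T|\le t$ there is a randomized map $\mathsf{Sim}_T$ such that, on every input $\boldsymbol x$, the view of $T$ is distributed as $\mathsf{Sim}_T(\boldsymbol x_T,z)$.

### 2.3 Differential Privacy

**Definition 1** ([1]). A protocol is *$(t;\epsilon,\delta)$-differentially private for computing $g$ with $(\alpha,\beta)$-utility* if the following hold for every $T$ with $|T|\le t$. Here $V(\boldsymbol x)$ is the view of $T$ on input $\boldsymbol x$.

- *$t$-Privacy:* If $\boldsymbol x_T=\boldsymbol y_T$ and $g(\boldsymbol x)=g(\boldsymbol y)$, then $V(\boldsymbol x)$ and $V(\boldsymbol y)$ have the same distribution.
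- *Differential privacy:* If $\boldsymbol x$ and $\boldsymbol y$ differ in exactly one coordinate, which lies outside $T$, then $\Pr[V(\boldsymbol x)\in A]\le e^\epsilon\Pr[V(\boldsymbol y)\in A]+\delta$ for every $A$.
- *Utility:* On every input $\boldsymbol x$, the output is within $\alpha$ of $g(\boldsymbol x)$ with probability at least $1-\beta$.

## 3 A One-Sided Criterion for Output Perturbation

**Definition 2.** An integer random variable $Z$ *hides upward shifts with slack $\delta$* if

$$\Pr[Z+s\in A]\le e^\epsilon\Pr[Z\in A]+\delta\tag{1}$$

for all $A\subseteq\mathbb Z$ and $s\in\{0,\dots,\Delta\}$.

**Lemma 1.** Suppose that $Z$ hides upward shifts with slack $\delta$, and let $Z'$ be an integer random variable.

1) If $Z'$ is independent of $Z$, then $Z-Z'$ hides upward shifts with slack $\delta$.
2) If $\Pr[Z'\ne Z]\le\eta$, then $Z'$ hides upward shifts with slack $\delta+(e^\epsilon+1)\eta$.

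*Proof:* For 1), apply (1) to the set $A+Z'$ and average over $Z'$. For 2), replacing $Z$ by $Z'$ changes each of the two probabilities in (1) by at most $\eta$. □

**Proposition 1.** Let $X$ be a function of uniform bits, computed in shared form by the operations of Section 2.2. Suppose that $|X|\le N<q/2-R$, that $X$ and $-X$ have the same distribution, that $X$ hides upward shifts with slack $\delta$, and that $\Pr[|X|>\alpha]\le\beta$. Then computing $[\![g(\boldsymbol x)]\!]+[\![X]\!]$ and opening it is $(t;\epsilon,\delta)$-differentially private with $(\alpha,\beta)$-utility.

*Proof:* There is no wrap-around, so the output is the integer $g(\boldsymbol x)+X$. This gives utility. The view of $T$ is distributed as $\mathsf{Sim}_T(\boldsymbol x_T,g(\boldsymbol x)+X)$, which gives $t$-privacy.

By symmetry, replacing $A$ with $-A$ extends (1) for $X$ to all $|s|\le\Delta$. For $\boldsymbol x,\boldsymbol y$ differing in one coordinate outside $T$, take $s=g(\boldsymbol x)-g(\boldsymbol y)$ and the set $A-g(\boldsymbol y)$ to get

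$$\Pr[g(\boldsymbol x)+X\in A]\le e^\epsilon\Pr[g(\boldsymbol y)+X\in A]+\delta .$$

Applying the same randomized map $\mathsf{Sim}_T(\boldsymbol x_T,\cdot)$ to both outputs preserves this inequality. □

## 4 Noise Generation Protocols for the Discrete Laplace Distribution

Both protocols compare random bits with a public threshold. Let $\theta\in[0,1)$ have binary digits $\theta_1,\theta_2,\dots$. For $u\in\{0,1\}^d$, define

$$C_\theta(u)=\sum_{j=1}^d\theta_j(e_j-e_{j-1}),\qquad e_0=0,\qquad e_j=\bigvee_{k\le j}(u_k\oplus\theta_k).$$

Since $\theta$ is public, computing $[\![C_\theta(u)]\!]$ takes one prefix-OR and no other interaction.

**Lemma 2.** Let $U$ be uniform in $[0,1)$, and let $u$ be its first $d$ binary digits. Then $0\le C_\theta(u)\le\mathbf 1[U<\theta]$, and the second inequality is strict with probability at most $2^{-d}$.

*Proof:* If the digits of $U$ and $\theta$ first differ at a position $j\le d$, then $C_\theta(u)=\theta_j=\mathbf 1[U<\theta]$. Otherwise, which has probability $2^{-d}$, we have $C_\theta(u)=0$. □

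### 4.1 The First Protocol

Let $N=2^c$, and put $\gamma_i=\rho^{2^i}/(1+\rho^{2^i})$ for $0\le i<c$.

**Lemma 3.** Let $U_0,\dots,U_{c-1}$ be independent and uniform in $[0,1)$, and let $G=\sum_{i<c}2^i\,\mathbf 1[U_i<\gamma_i]$. Then $\Pr[G\ge a]\le\rho^a$ for every real $a$, and $G$ hides upward shifts with slack $\rho^{N-\Delta}$.

*Proof:* The digit of weight $2^i$ has odds $\gamma_i/(1-\gamma_i)=\rho^{2^i}$. Multiplying over the digits of $k$ gives $\Pr[G=k]=\rho^k\Pr[G=0]$ for $0\le k<N$. Hence

$$\Pr[G=k+s]=\rho^s\Pr[G=k]\qquad(0\le k\le k+s<N).\tag{2}$$

For $a>0$, summing (2) over $k$ with $s=\lceil a\rceil$ gives the tail bound. For $a\le0$, that bound is trivial.

Now let $0\le s\le\Delta$. For $0\le k<N-\Delta$, equation (2) gives $\Pr[G=k]\le e^\epsilon\Pr[G=k+s]$. Sum this over those $k$ with $k+s\in A$. The values $k\ge N-\Delta$ have total probability at most $\rho^{N-\Delta}$, so (1) follows. □

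> **Input.** $\boldsymbol x\in D^n$.
>
> **Protocol.**
> 1) Generate shared uniform strings $u_i,u_i'\in\{0,1\}^d$ for $0\le i<c$.
> 2) With $2c$ parallel prefix-ORs, compute sharings of $Y=\sum_{i<c}2^iC_{\gamma_i}(u_i)$ and $Y'=\sum_{i<c}2^iC_{\gamma_i}(u_i')$.
> 3) Compute $[\![g(\boldsymbol x)]\!]$ and open $g(\boldsymbol x)+Y-Y'$.

Fig. 1: The first protocol

**Theorem 1.** Let $g:D^n\to\mathbb Z_q$ have sensitivity $\Delta$ and range $R$. Let $\epsilon>0$, $c,d\in\mathbb N$, $N=2^c$, $q/2>N+R$, and $t<n/2$. For every $\beta>0$, the protocol in Fig. 1 is $(t;\epsilon,\delta^*)$-differentially private for computing $g$ with $(\alpha,\beta)$-utility, where

$$\delta^*=\rho^{N-\Delta}+(e^\epsilon+1)\,c\,2^{-d},\qquad \alpha=\frac\Delta\epsilon\ln\frac2\beta .$$

If $q>2d$, generating the noise takes 7 rounds and $38cd$ invocations.

*Proof:* Regard $u_i$ as the first $d$ digits of the variable $U_i$ in Lemma 3. By Lemma 2, we have $0\le Y\le G<N$ and $\Pr[Y\ne G]\le c2^{-d}$. By Lemmas 3 and 1, first $Y$ and then $X=Y-Y'$ hide upward shifts with slack $\delta^*$.

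Since $Y'$ is an independent copy of $Y$, the variable $X$ is symmetric. Also $|X|\le\max(Y,Y')<N$, so

$$\Pr[|X|>\alpha]\le2\Pr[G\ge\alpha]\le2\rho^\alpha=\beta .$$

Proposition 1 now applies.

Each of the $2c$ strings costs $2d+17d$ invocations. The first 2 rounds of the prefix-ORs run alongside Step 1, for a total of 7 rounds. □

We now recover the main theorem of [1], in its original parameters.

**Corollary 1** ([1, Theorem 1]). Let $g,\epsilon,c,d,N,q,t$ be as in Theorem 1. Let $\delta>0$, $0<p<1$, and $M\in\mathbb N$ with $M+\Delta<N$ satisfy

$$p^{-\Delta}\frac{1-p^{2(N-M)}}{1-p^{2(N-M-\Delta)}}\le e^\epsilon,\qquad\frac{p^{M-\Delta}}{(1-p)(1-p^{2N})}\le\delta .\tag{3}$$

For $\beta>0$, put

$$\alpha=\frac\Delta\epsilon\ln\frac{2}{\beta(1-p)(1-p^{2N})},\qquad\delta_0=c2^{-d+1},\qquad\delta_1=\frac{2p^{M+1}}{(1+p)(1-p^N)^2}.$$

Then there is a $(t;\epsilon,\delta+\delta_0(e^\epsilon+1))$-differentially private protocol for computing $g$ with $(\alpha,\beta+\delta_0+\delta_1)$-utility.

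*Proof:* The fraction in the first condition of (3) is at least 1, so $\rho\le p$. Therefore $\rho^{N-\Delta}\le p^{N-\Delta}\le p^{M-\Delta}\le\delta$, and $\delta^*\le\delta+\delta_0(e^\epsilon+1)$. Since $\alpha\ge(\Delta/\epsilon)\ln(2/\beta)$, Theorem 1 gives the claim, even with $(\alpha,\beta)$-utility. □

**Remark.** The inequality $M+\Delta<N$ says that the first denominator in (3) is positive. It is implicit in [1], where the proof uses this positivity and the recipe for the parameters takes $N=M+\Delta+K/2$ with $K>0$. With a negative denominator, the first condition would place no restriction on $p$.

### 4.2 The Second Protocol

Now let $N\in\mathbb N$ be arbitrary, and put $\tau_k=2\rho^k/(1+\rho)$ for $1\le k\le N$.

> **Input.** $\boldsymbol x\in D^n$.
>
> **Protocol.**
> 1) Generate a shared uniform string $u\in\{0,1\}^d$ and a shared uniform bit $b$.
> 2) With $N$ parallel prefix-ORs and one multiplication, compute a sharing of $X=(1-2b)\sum_{k=1}^NC_{\tau_k}(u)$.
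> 3) Compute $[\![g(\boldsymbol x)]\!]$ and open $g(\boldsymbol x)+X$.

Fig. 2: The second protocol

The next theorem implies [1, Theorem 2], which has the same hypotheses and privacy bound, and $\beta+N2^{-d}$ in place of $\beta$.

**Theorem 2.** Let $g:D^n\to\mathbb Z_q$ have sensitivity $\Delta$ and range $R$. Let $\epsilon>0$, $N,d\in\mathbb N$, $q/2>N+R$, $t<n/2$, and $\delta\ge(\rho^N+\rho^{N-\Delta})/(1+\rho)$. For every $\beta>0$, the protocol in Fig. 2 is $(t;\epsilon,\delta+(e^\epsilon+1)N2^{-d})$-differentially private for computing $g$ with $(\alpha,\beta)$-utility, where $\alpha=(\Delta/\epsilon)\ln(2/\beta)$. If $q>2d$, generating the noise takes 8 rounds and $17dN+2d+3$ invocations.

*Proof:* Let $L$ have the discrete Laplace distribution $\Pr[L=k]=\rho^{|k|}(1-\rho)/(1+\rho)$. Summing a geometric series gives $\Pr[|L|\ge k]=\tau_k$ for $1\le k\le N$. Since $\rho^{|k|}\le\rho^k$, it also gives $\Pr[L\ge a]\le\rho^a/(1+\rho)$ for every real $a$.

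Regard $u$ as the first $d$ digits of a uniform $U\in[0,1)$, and put

$$W=(1-2b)\sum_{k=1}^N\mathbf 1[U<\tau_k].$$

As $\tau_k$ is decreasing, $\Pr[|W|\ge k]=\tau_k$. Thus $W$ is distributed as $L$ clamped to $[-N,N]$.

For $-N<k<N-\Delta$ and $0\le s\le\Delta$, both $k$ and $k+s$ lie in $(-N,N)$, so $\Pr[W=k]\le e^\epsilon\Pr[W=k+s]$. The other values of $W$ have total probability at most

$$\Pr[L\le-N]+\Pr[L\ge N-\Delta]\le\delta .$$

Hence $W$ hides upward shifts with slack $\delta$.

By Lemma 2, we have $|X|\le|W|\le N$ and $\Pr[X\ne W]\le N2^{-d}$. In particular, $\Pr[|X|>\alpha]\le2\rho^\alpha=\beta$. Since $X$ is symmetric, Lemma 1 and Proposition 1 give privacy and utility. The cost is $2(d+1)+17dN+1$ invocations in $2+5+1$ rounds. □

## 5 Comparison

Table 1 uses the same primitives and counting conventions in every row.

TABLE 1: Cost of generating one noise sample, for $q>2d$ and with $c=\log_2N$

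| Protocol | Rounds | Invocations | Rejection step |
|---|---|---|---|
| [1, Theorem 1] | 19 | $38cd+2c+110\log q+1$ | yes |
| Theorem 1 | 7 | $38cd$ | no |
| [1, Theorem 2] | 14 | $19dN+18N+3$ | no |
| Theorem 2 | 8 | $17dN+2d+3$ | no |

The proof of the main theorem in [1] derives the convolution formula, normalizes it on $[-M,M]$, bounds its likelihood ratios, and evaluates its tail sums. It then bounds the rejection probability and transfers privacy and utility to a mechanism that may reject. It also obtains the truncated geometric distribution from an infinite product. In Section 4.1, the finite identity (2) replaces all of these steps.

A proof by statistical distance from the ideal discrete Laplace mechanism can also avoid rejection. It must first identify the ideal noise, through a convolution or a correction at zero, and then use the privacy and tail bounds of that distribution. Our proof of Theorem 1 never identifies a two-sided distribution.

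Our first sampler does not have the same output distribution as that of [1]. It uses the ratio $\rho$ in place of $p$, and its values lie in $(-N,N)$ rather than $[-M,M]$. The theorem being reproved does not prescribe this distribution.

## 6 Extension to Active Security

Both protocols generate only uniform bits and then evaluate a deterministic function. They therefore extend to active adversaries in the same way as those of [1]. We make no claim about their cost in this setting.

**Proposition 2.** Let $t<n/3$. Suppose that all steps, including the final opening, use perfectly secure protocols against active adversaries with guaranteed output. Then the privacy and utility bounds of Theorems 1 and 2 hold in the sense of [1, Definition 2]. That is, the adversary's view can be simulated from its inputs and the exact value of $g$, the view is differentially private, and utility holds. Here $g$ is evaluated after the corrupted parties substitute their inputs.

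*Proof:* By composition [13], an execution is equivalent to an ideal one. In it, the adversary chooses substitute inputs from $\boldsymbol x_T$ and its own coins, and everyone receives $g(\boldsymbol x')+X$, where $\boldsymbol x'$ is the substituted vector and $X$ is fresh noise. This gives utility. A simulator that knows $g(\boldsymbol x')$ can sample $X$ itself.

For fixed coins of the adversary, two inputs that differ in one coordinate outside $T$ still do so after substitution. The inequality in the proof of Proposition 1 therefore applies, and we average it over the coins. □

## 7 Conclusion

The main theorem of [1] follows from the one-sided shift property of a truncated geometric variable, together with symmetry. This proof needs no convolution formula and no interval test, and its noise is an affine function of one parallel layer of prefix-ORs of random bits.
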